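# A short proof of bootstrap consistency for high-dimensional sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dette and Rohde showed that their "$(m,mp/n)$ out of $(n,p)$" bootstrap is consistent for linear spectral statistics if $p/n\to c\in(0,\infty)$ and $m^2/n\to0$. We give a short proof of this theorem, in which a second moment bound, obtained by counting repeated indices, replaces the whole random matrix analysis of the bootstrap sample. The structural part of their Representative Subpopulation Condition is not needed. Counting repeated indices also recovers their theorem on the spectral distribution for $m/n\to0$, and shows that the condition $m^2/n\to0$ for linear spectral statistics cannot be dropped.

## 1. Introduction

Consider $n$ independent copies $Y_1,\dots,Y_n$ of a centered random vector in $\mathbb R^p$ with covariance matrix $\Sigma_n$, and put
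$$\widehat\Sigma_n=\frac1n\sum_{i=1}^nY_iY_i^\top .$$
Many multivariate tests rest on a linear spectral statistic $\operatorname{tr}f(\widehat\Sigma_n)$. When $p$ is proportional to $n$, such statistics are asymptotically normal (Bai and Silverstein, 2004), but the limit depends on the unknown spectrum of $\Sigma_n$ through contour integrals. This makes resampling attractive.

The ordinary bootstrap fails in this regime (El Karoui and Purdom, 2016). Lopes, Blandino and Aue (2019) and Wang and Lopes (2023) therefore simulate from a model with an estimated spectrum. Dette and Rohde (2024), cited below as DR, resample $m$ observations and retain only $q=\lfloor mp/n\rfloor$ of their coordinates. Their main result, Theorem 4.6, is that this scheme is consistent for linear spectral statistics when $m=o(\sqrt n)$. They prove it by rebuilding the Bai–Silverstein argument conditionally on the data. This takes truncation, trace moment bounds for extremal eigenvalues, estimates for non-centered quadratic forms, a conditional martingale central limit theorem (CLT), and tightness and bias calculations for a Stieltjes process.

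We show that all of these steps can be omitted. If $m^2/n\to0$, the $2m$ indices of two independent resamples are distinct with probability tending to one. On this event the resamples are two independent iid samples from the population. Hence every bootstrap probability is close in $L^2$ to the corresponding probability for an iid sample of size $m$, whatever the dimension and the statistic. The only substantial external input is then the CLT of Zou et al. (2022) for iid samples. DR quote that theorem as well, for the same two matrices, in addition to their conditional analysis.

The underlying principle is classical. That the $m$ out of $n$ bootstrap inherits the validity of subsampling when $m^2/n\to0$ belongs to the theory of Politis and Romano (1994) and Bickel, Götze and van Zwet (1997); see Politis, Romano and Wolf (1999, Section 2.3). The use of two independent replicates goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019). Su (2026) makes a related comparison with iid samples for Betti curves. DR themselves condition on the distinct indices to bound the smallest eigenvalue, and our passage to subsequences and treatment of the block median follow their paper. Our contribution is to observe that the principle yields their entire theorem, under weaker assumptions, and that it gives the right threshold for $m$.

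## 2. Preliminaries

For a symmetric $r\times r$ matrix $S$ with eigenvalues $\lambda_j$, write $\mu^S=r^{-1}\sum_j\delta_{\lambda_j}$ and $\operatorname{tr}f(S)=\sum_jf(\lambda_j)$. The latter is set to zero if an eigenvalue lies outside the domain of $f$. Analytic test functions $f$ are always real on the real axis. The symbol $\Rightarrow$ stands for weak convergence, which is metrized by
$$d_{BL}(\mu,\nu)=\sup\Big\{\int g\,d\mu-\int g\,d\nu:\ |g|\le1,\ g\text{ is 1-Lipschitz}\Big\}.$$

*Model assumptions.* As in DR, $Y_i=A_nX_i$, where $X_1,X_2,\dots$ are iid random sequences and $A_n$ is a deterministic real $p\times\infty$ matrix. Thus $\Sigma_n=A_nA_n^\top$.

- **(A1)** The rows of $A_n$ are square summable, and $\sup_n\lambda_{\max}(\Sigma_n)<\infty$.
- **(A2)** $p/n\to c\in(0,\infty)$.
- **(A3)** The entries $X_{1k}$, $k\in\mathbb N$, are iid with mean $0$ and variance $1$.
- **(A3+)** (A3) holds and $\mathbb EX_{11}^4=3$.

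Let $\gamma>0$ and let $G$ be a probability measure on $[s_0,s_1]\subset[0,\infty)$. The associated Marčenko–Pastur law $\mu^0_{\gamma,G}$ satisfies
$$\operatorname{supp}\mu^0_{\gamma,G}\subset\big[(1-\sqrt\gamma)_+^2s_0,\ (1+\sqrt\gamma)^2s_1\big].\tag{2.1}$$
The Stieltjes transform $\underline m=\underline m_{\gamma,G}(z)$ of the probability measure $(1-\gamma)\delta_0+\gamma\mu^0_{\gamma,G}$ is, for $z\in\mathbb C^+$, the unique solution in $\mathbb C^+$ of
$$z=-\frac1{\underline m}+\gamma\int\frac{t}{1+t\underline m}\,dG(t).\tag{2.2}$$
See Silverstein (1995) and Bai and Silverstein (2004) for these facts. Define
$$d_{\gamma,G}(f)=-\frac1{2\pi i}\oint f(z)\,\frac{\gamma\int\underline m^3t^2(1+t\underline m)^{-3}\,dG(t)}{\big(1-\gamma\int\underline m^2t^2(1+t\underline m)^{-2}\,dG(t)\big)^2}\,dz.\tag{2.3}$$
The contour is positively oriented, avoids the origin and encloses the support of $\mu^0_{\gamma,G}$, and $f$ is analytic on and inside it.

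We use the following result on iid samples.

**Theorem 2.1** (Zou et al., 2022). *Let $N=N_n\to\infty$ and $r=r_n$ satisfy $r/N\to c\in(0,\infty)$. Let $Q_n$ be deterministic real $r\times\infty$ matrices such that $\Gamma_n=Q_nQ_n^\top$ is bounded in spectral norm and $\mu^{\Gamma_n}\Rightarrow H$. Put $S_n=N^{-1}\sum_{i=1}^N(Q_nX_i)(Q_nX_i)^\top$.*

*(a) Under (A3), $\mu^{S_n}\Rightarrow\mu^0_{c,H}$ in probability.*

*(b) Under (A3+), if $f$ is analytic on a complex domain containing*
$$\Big[(1-\sqrt c)_+^2\liminf_n\lambda_{\min}(\Gamma_n),\ (1+\sqrt c)^2\limsup_n\lambda_{\max}(\Gamma_n)\Big],\tag{2.4}$$
*then*
$$\operatorname{tr}f(S_n)-r\int f\,d\mu^0_{r/N,\mu^{\Gamma_n}}\ \Rightarrow\ \mathcal N\big(d_{c,H}(f),\sigma^2_{c,H}(f)\big),$$
*where $\sigma^2_{c,H}(f)\ge0$ depends only on $c$, $H$ and $f$.*

In the preprint arXiv:1708.03749, these are Theorem 2.1 and Corollary 3.1 with $\beta_x=0$. The Lindeberg conditions imposed there hold by dominated convergence. Indeed, the entries are identically distributed, and the columns $v_k$ of $Q_n$ satisfy $\sup_k\|v_k\|=O(1)$ and $\sum_k\|v_k\|^2=O(r)$.

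The original statements have $N_n=n$. To obtain the version above, pass to subsequences on which $N_n$ is strictly increasing. Then fill in the missing sample sizes by diagonal covariance matrices with eigenvalues in $\operatorname{supp}H$ and spectral measures tending to $H$.

From now on, $[a,b]$ denotes the interval (2.4) for $\Gamma_n=\Sigma_n$.

## 3. Representative subpopulations and the resampling scheme

Let $m=m_n\to\infty$ with $m\le n$, and put $q=\lfloor mp/n\rfloor$, so that $q/m\to c$. Let $\Pi_n:\mathbb R^p\to\mathbb R^q$ be coordinate projections. They may be random, but are independent of $(X_i)$. Write
$$Z_i=\Pi_nA_nX_i\quad(i\in\mathbb N),\qquad\tilde\Sigma_n=\Pi_n\Sigma_n\Pi_n^\top .$$

**Condition 3.1** (Spectral similarity). $d_{BL}(\mu^{\tilde\Sigma_n},\mu^{\Sigma_n})\to0$ in probability.

This is the first of the two parts of the Representative Subpopulation Condition. DR verify it for diagonal, Toeplitz and random effects models.

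**Algorithm 3.2** (DR).

1. Draw $I_1,\dots,I_m$ independently and uniformly from $\{1,\dots,n\}$, independently of $(X_i)$ and $\Pi_n$.
2. Put $Z_t^*=Z_{I_t}$ and return $\widehat\Sigma_n^*=m^{-1}\sum_{t=1}^mZ_t^*Z_t^{*\top}$.

We write $\mathbb P^*$, $\mathbb E^*$ and $\mathcal L^*$ for probability, expectation and law given $Y_1,\dots,Y_n,\Pi_n$.

## 4. Probabilistic properties of the bootstrap

### 4.1. Spectral distribution

The first statement contains Theorem 4.1 of DR. It is not used in the proof of the main theorem.

**Theorem 4.1** (Spectral distribution). *Suppose that (A1)–(A3) and Condition 3.1 hold, $m\to\infty$ and $m/n\to0$. Then $d_{BL}(\mu^{\widehat\Sigma_n},\mu^{\widehat\Sigma_n^*})\to0$ in probability.*

The reason is that replacing each repeated draw by a fresh observation produces an iid sample, and changes $\widehat\Sigma_n^*$ by a matrix of rank $O_{\mathbb P}(m^2/n)=o_{\mathbb P}(q)$.

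### 4.2. Linear spectral statistics

For $z_1,\dots,z_m\in\mathbb R^q$, let
$$t_n(z_1,\dots,z_m)=\operatorname{tr}f\Big(\frac1m\sum_{i=1}^mz_iz_i^\top\Big).$$
The original statistic and its bootstrap version are
$$\hat T_n(f)=\operatorname{tr}f(\widehat\Sigma_n),\qquad\hat T_n^*(f)=t_n(Z_1^*,\dots,Z_m^*).$$
For $m^2\le n$, define the block statistics
$$T_n^{(j)}=t_n(Z_{(j-1)m+1},\dots,Z_{jm}),\qquad j=1,\dots,m.$$
The centering used by DR is their median $\overline T_n(f)$, that is, the $\lceil m/2\rceil$-th smallest of these values.

**Theorem 4.2** (Linear spectral statistics). *Suppose that (A1), (A2), (A3+) and Condition 3.1 hold, $m\to\infty$ and $m^2/n\to0$. Let $f$ be analytic on a complex domain containing $[a,b]$, and put $d_n(f)=d_{p/n,\mu^{\Sigma_n}}(f)$. Then*
$$d_{BL}\Big[\mathcal L^*\big(\hat T_n^*(f)-\overline T_n(f)\big),\ \mathcal L\Big(\hat T_n(f)-p\int f\,d\mu^0_{p/n,\mu^{\Sigma_n}}-d_n(f)\Big)\Big]\longrightarrow_{\mathbb P}0.\tag{4.1}$$

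**Remark 4.3** (Comparison with Theorem 4.6 of DR). The conclusion is the same. DR assume in addition that $\Pi_nA_n=L_n+R_n$, where $L_n$ has at most $q'=O(q)$ non-zero columns and $\mathbb E\operatorname{tr}(R_nR_n^\top)=o(1/q)$. We need no such decomposition.

They also take $f$ analytic around an interval $[K_{\rm left},K_{\rm right}]$, which contains $[a,b]$ for the following reasons.

- Their $K_{\rm right}$ is an unspecified, sufficiently large eigenvalue bound. It has to be taken at least $b$, since their proof also applies Theorem 2.1(b) to $\hat T_n(f)$.
- Their left endpoint satisfies $K_{\rm left}<(1-\sqrt{c'})_+^2\liminf_n\lambda_{\min}(\Sigma_n)$, where $c'=\limsup q'/m$. If this lower limit is zero, then $K_{\rm left}<0=a$. Otherwise $L_n=\Pi_nA_n-R_n$ has rank $q$ with probability tending to one. Then $c'\ge c$, and again $K_{\rm left}<a$.

The resampling enters the proof only through the following inequality.

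**Lemma 4.4.** *Let $Z_1,\dots,Z_n$ be iid elements of a measurable space, and let $Z_1^*,\dots,Z_m^*$, $m\le n$, be drawn from them uniformly with replacement. For every measurable function $h$ of $m$ arguments with values in $[0,1]$,*
$$\mathbb E\big(\mathbb E^*h(Z_1^*,\dots,Z_m^*)-\mathbb Eh(Z_1,\dots,Z_m)\big)^2\le\frac{2m^2}n .$$

The proof of Theorem 4.2, given in Appendices A and C, has three steps. After fixing the projections, we find constants $\theta_n$ and a centered normal law $\nu$ with the following properties.

1. The second law in (4.1) and the law of $T_n^{(1)}-\theta_n$ both tend to $\nu$, by Theorem 2.1.
2. The conditional law of $\hat T_n^*(f)-\theta_n$ tends to $\nu$, by Lemma 4.4.
3. The difference $\overline T_n(f)-\theta_n$ tends to the median of $\nu$, which is zero.

### 4.3. The size of the resample

In their concluding section, DR ask whether $m^2=o(n)$ is necessary for linear spectral statistics. The blocks exist whenever $m^2\le n$, so it remains to consider a positive limit of $m^2/n$.

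**Proposition 4.5.** *Let $Y_i\sim\mathcal N(0,I_p)$ and $p/n\to c\in(0,\infty)$. Let $\Pi_n$ select the first $q$ coordinates, and let $f(x)=x^2$. If $m^2\le n$ and $m^2/n\to\tau>0$, then (4.1) fails.*

In this example, each repeated index asymptotically adds $2c^2$ to the bootstrap statistic.

## 5. Conclusion

For $m^2=o(n)$, the "$(m,mp/n)$ out of $(n,p)$" bootstrap reproduces the behavior of an iid sample of size $m$ from the selected subpopulation. Its consistency therefore comes down to whether the subpopulation and the full population lead to the same limit law. This bears on two problems raised by DR, which we do not settle.

(i) Lemma 4.4 applies equally to the largest eigenvalue. What is missing is a selection rule that preserves the spectral edge, which Condition 3.1 does not control.

(ii) By Lemma 4.4, the error that resampling adds to a given probability is $O_{\mathbb P}(m/\sqrt n)$. An optimal choice of $m$ would also require rates in Theorem 2.1 and Condition 3.1.

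## Appendix A. Preliminary reductions

### A.1. Reduction to deterministic projections

For Theorems 4.1 and 4.2, it suffices to show that every subsequence has a further subsequence along which the assertion holds. By (A1), the measures $\mu^{\Sigma_n}$ live on a fixed compact set. By this and Condition 3.1, we may assume that
$$\mu^{\Sigma_n}\Rightarrow H\qquad\text{and}\qquad\mu^{\tilde\Sigma_n}\Rightarrow H\tag{A.1}$$
for some deterministic $H$, the second convergence holding almost surely. Passing to a subsequence can only shrink the interval (2.4).

The projections are independent of $(X_i)$ and of the resampling indices. By Fubini's theorem and dominated convergence, it is enough to prove the assertions for each realization of $(\Pi_n)$ satisfying (A.1). From now on the projections are deterministic and (A.1) holds. In particular, $Z_1,Z_2,\dots$ are iid for each $n$.

### A.2. Convergence of the mean correction

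**Lemma A.1.** *For $f$ as in Theorem 4.2, $d_n(f)\to d_{c,H}(f)$.*

*Proof.* As in Bai and Silverstein (2004, Section 5), we write the fraction in (2.3) as a logarithmic derivative. Denote it by $B/D^2$, where $D=1-\gamma\int\underline m^2t^2(1+t\underline m)^{-2}dG(t)$. Differentiating (2.2) gives $\underline m'D=\underline m^2$ off the real axis. Differentiating $D$ then gives $D'=-2B\underline m'/\underline m^2=-2B/D$. Hence
$$\frac B{D^2}=-\frac{D'}{2D}=\frac{\underline m''}{2\underline m'}-\frac{\underline m'}{\underline m}.\tag{A.2}$$

Now let $\underline m_n=\underline m_{p/n,\mu^{\Sigma_n}}$, $\underline m=\underline m_{c,H}$ and $\Omega=\mathbb C\setminus([a,b]\cup\{0\})$. For $z\in\mathbb C^+$, (2.1) keeps $\underline m_n(z)$ in a compact subset of $\mathbb C^+$. Every limit point solves (2.2) for $(c,H)$, so $\underline m_n(z)\to\underline m(z)$. By (2.1) and Vitali's theorem, the convergence is locally uniform on $\Omega$ and extends to all derivatives.

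Neither $\underline m$ nor $\underline m'$ vanishes on $\Omega$. Off the real axis, this follows from $\Im\underline m\ne0$ and $\underline m'D=\underline m^2$. At real points, $\underline m'>0$ because $\underline m$ is a Stieltjes transform. A real zero of $\underline m$ would, by continuity, contradict
$$z\underline m=-1+c\int\frac{t\underline m}{1+t\underline m}\,dH(t).$$
Thus (A.2) converges uniformly on any fixed contour in $\Omega$ around $[a,b]$, and the integrals (2.3) converge. ∎

## Appendix B. Proof of Theorem 4.1

Put $J_t=n+t$ if $I_t\in\{I_1,\dots,I_{t-1}\}$, and $J_t=I_t$ otherwise. The number $\kappa_n=\#\{t:J_t\ne I_t\}$ of repeated draws satisfies
$$\mathbb E\kappa_n\le\sum_{t=1}^m\frac{t-1}n\le\frac{m^2}{2n}.\tag{B.1}$$
The indices $J_1,\dots,J_m$ are distinct and independent of $(Z_i)$. Therefore
$$\widehat\Sigma_n^\circ=\frac1m\sum_{t=1}^mZ_{J_t}Z_{J_t}^\top$$
has the law of $m^{-1}\sum_{t=1}^mZ_tZ_t^\top$, and is independent of $(I_1,\dots,I_m)$.

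By Theorem 2.1(a) and (A.1), both $\mu^{\widehat\Sigma_n^\circ}$ and $\mu^{\widehat\Sigma_n}$ tend weakly to $\mu^0_{c,H}$ in probability. By the rank inequality (Bai and Silverstein, 2010, Theorem A.43), the distribution functions of $\mu^{\widehat\Sigma_n^*}$ and $\mu^{\widehat\Sigma_n^\circ}$ differ by at most
$$\frac1q\operatorname{rank}\big(\widehat\Sigma_n^*-\widehat\Sigma_n^\circ\big)\le\frac{2\kappa_n}q .$$
By (B.1), the right-hand side has expectation $O(m/n)=o(1)$. Hence $\mu^{\widehat\Sigma_n^*}\Rightarrow\mu^0_{c,H}$ in probability as well. ∎

## Appendix C. Proof of Theorem 4.2

*Proof of Lemma 4.4.* Let $g=h-\mathbb Eh(Z_1,\dots,Z_m)$, so that $|g|\le1$. For $\mathbf i\in\{1,\dots,n\}^m$, write $Z_{\mathbf i}=(Z_{i_1},\dots,Z_{i_m})$. The quantity to be bounded is
$$\mathbb E\Big(n^{-m}\sum_{\mathbf i}g(Z_{\mathbf i})\Big)^2=n^{-2m}\sum_{\mathbf i,\mathbf j}\mathbb E\big[g(Z_{\mathbf i})g(Z_{\mathbf j})\big].$$
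If the $2m$ entries of $(\mathbf i,\mathbf j)$ are distinct, the two factors are independent and centered, and the term vanishes. Every other term is at most $1$. By the union bound, these other terms make up a proportion at most $\binom{2m}2/n\le2m^2/n$ of all terms. ∎

*Proof of Theorem 4.2.* We work under the reduction of Section A.1. Let $\nu=\mathcal N(0,\sigma^2_{c,H}(f))$, with distribution function $F$. Even if the variance is zero, $F$ is continuous away from $0$, and
$$F(-\varepsilon)<\tfrac12<F(\varepsilon)\qquad\text{for all }\varepsilon>0.\tag{C.1}$$
Define the constants
$$\theta_n=q\int f\,d\mu^0_{q/m,\mu^{\tilde\Sigma_n}}+d_{c,H}(f).$$

*Step 1: iid samples.* Theorem 2.1(b) with $(Q_n,N)=(A_n,n)$ and Lemma A.1 give
$$\mathcal L\Big(\hat T_n(f)-p\int f\,d\mu^0_{p/n,\mu^{\Sigma_n}}-d_n(f)\Big)\Rightarrow\nu.\tag{C.2}$$
Since $\tilde\Sigma_n$ is a principal submatrix of $\Sigma_n$, its eigenvalues lie between $\lambda_{\min}(\Sigma_n)$ and $\lambda_{\max}(\Sigma_n)$. Its interval (2.4) is therefore contained in $[a,b]$. Moreover, $q/m\to c$ and $\mu^{\tilde\Sigma_n}\Rightarrow H$. So Theorem 2.1(b) also applies with $(Q_n,N)=(\Pi_nA_n,m)$, and yields
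$$F_n(x):=\mathbb P\big(t_n(Z_1,\dots,Z_m)-\theta_n\le x\big)\longrightarrow F(x)\qquad(x\ne0).\tag{C.3}$$

*Step 2: the bootstrap sample.* Apply Lemma 4.4 to $h=\mathbf 1\{t_n-\theta_n\le x\}$. Since $m^2/n\to0$, (C.3) gives
$$\mathbb P^*\big(\hat T_n^*(f)-\theta_n\le x\big)\longrightarrow_{\mathbb P}F(x)\qquad(x\ne0).$$
Every subsequence has a further subsequence along which this convergence holds almost surely at all non-zero rationals $x$. Along it, the conditional laws converge weakly to $\nu$ almost surely. Hence
$$d_{BL}\big[\mathcal L^*(\hat T_n^*(f)-\theta_n),\nu\big]\longrightarrow_{\mathbb P}0.\tag{C.4}$$

*Step 3: the median.* The variables $T_n^{(j)}-\theta_n$, $j\le m$, are iid with distribution function $F_n$. Their empirical distribution function $\hat F_n(x)$ has mean $F_n(x)$ and variance at most $1/(4m)$. Fix $\varepsilon>0$. By (C.1), (C.3) and Chebyshev's inequality,
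$$\hat F_n(-\varepsilon)<\tfrac12<\hat F_n(\varepsilon)$$
with probability tending to one. On this event, the $\lceil m/2\rceil$-th smallest of these variables lies in $(-\varepsilon,\varepsilon]$. Thus
$$\overline T_n(f)-\theta_n\longrightarrow_{\mathbb P}0.\tag{C.5}$$

Under $\mathbb P^*$, the median $\overline T_n(f)$ is a constant. A translation by $s$ moves a law by at most $|s|$ in $d_{BL}$, so
$$d_{BL}\big[\mathcal L^*(\hat T_n^*(f)-\overline T_n(f)),\nu\big]\le|\overline T_n(f)-\theta_n|+d_{BL}\big[\mathcal L^*(\hat T_n^*(f)-\theta_n),\nu\big].$$
The right-hand side tends to zero in probability by (C.4) and (C.5). Together with (C.2), this proves (4.1). ∎

## Appendix D. Proof of Proposition 4.5

Take $\kappa_n$ and $\widehat\Sigma_n^\circ$ from Appendix B, and put $T_n^\circ=\operatorname{tr}[(\widehat\Sigma_n^\circ)^2]$. We first show that
$$\hat T_n^*(f)=T_n^\circ+2c^2\kappa_n+o_{\mathbb P}(1).\tag{D.1}$$
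By (B.1), $\kappa_n$ is tight. The probability that some index is drawn three times is at most $m^3/n^2\to0$. It therefore suffices to fix $k$ and condition on a pattern in which $k$ indices occur twice and $m-2k$ occur once.

For such a pattern,
$$\widehat\Sigma_n^*=S+2\sum_{l=1}^ku_lu_l^\top,\qquad\widehat\Sigma_n^\circ=S+\sum_{l=1}^k\big(u_lu_l^\top+v_lv_l^\top\big).$$
Here $S$ collects the indices drawn once, and the $u_l,v_l$ are iid $\mathcal N(0,I_q/m)$ and independent of $S$. In probability, the squared norms of these $2k$ vectors tend to $c$, and their mutual inner products tend to $0$. Expanding the squares gives
$$\hat T_n^*(f)-T_n^\circ=2\sum_{l=1}^k\big(u_l^\top Su_l-v_l^\top Sv_l\big)+4kc^2-2kc^2+o_{\mathbb P}(1).$$
Each summand is centered with variance $4m^{-2}\mathbb E\operatorname{tr}S^2$. This tends to zero, because $\mathbb E\operatorname{tr}S^2\le q(q+2)/m+q$. So (D.1) holds.

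Steps 1 and 3 of Appendix C use only $m\to\infty$ and $m^2\le n$, so they remain valid here. Hence
$$\hat T_n^*(f)-\overline T_n(f)=W_n+2c^2\kappa_n+o_{\mathbb P}(1),$$
where $W_n=T_n^\circ-\theta_n$ is independent of $\kappa_n$ and converges in law to $W\sim\nu$. Furthermore,
$$\mathbb P(\kappa_n=0)=\prod_{t=1}^{m-1}\Big(1-\frac tn\Big)\le e^{-m(m-1)/(2n)}\longrightarrow e^{-\tau/2}.$$
The function $\tanh$ is odd, strictly increasing, bounded by $1$ and 1-Lipschitz. Therefore $\mathbb E\tanh W=0$ and
$$\liminf_n\mathbb E\tanh\big(\hat T_n^*(f)-\overline T_n(f)\big)\ge\big(1-e^{-\tau/2}\big)\,\mathbb E\tanh(W+2c^2)>0.$$
If (4.1) held, then (C.2) and bounded convergence would force these expectations to tend to $\mathbb E\tanh W=0$. ∎
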